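# Online Failure-Aware Assignment Admits No (1 − 1/e)-Competitive Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform that recommends influencers to advertisers must make new recommendations before it learns whether the earlier ones succeeded. Chen et al. [2022] model this task as online failure-aware assignment. They obtain a competitive ratio of $1/2$ in general, and of $1-1/e$ when the capacities are equal and the success probabilities take a single nonzero value.

We prove that $1-1/e$ cannot be achieved in general. There is a very small absolute constant $\delta>0$ such that every randomized algorithm has competitive ratio at most $1-1/e-\delta$. This holds with unit capacities, one recommendation per arrival and three nonzero probabilities, against an offline optimum that does not observe outcomes either. We then show that $1-1/e$ is also unattainable in online matching with indivisible arrivals, for every bounded nondecreasing concave return function that vanishes at zero and has a finite positive slope there.

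## 1 INTRODUCTION

In influencer advertising, a recommendation only starts a negotiation. The negotiation may fail, and other advertisers arrive while it is under way. The platform therefore knows how likely each influencer is to be booked, but not who actually is. Chen et al. [2022] call the resulting problem *failure-aware assignment*. They compare an online algorithm with the best assignment that knows all the arrivals in advance but none of the outcomes.

They show that the optimal deterministic ratio is $1/2$. For randomized algorithms they treat two special cases. The ratio is $3/4$ with two arrivals and one recommendation each. It is $1-1/e$ with equal capacities and one nonzero probability. The general problem contains online bipartite matching, so $1-1/e$ is an upper bound. To our knowledge, no smaller upper bound was known against this benchmark. This paper asks whether their $1-1/e$ guarantee can be extended to unequal probabilities, and shows that it cannot.

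In Section 3, we construct instances with unit capacities, one recommendation per arrival and probabilities in $\{0,p',p,1\}$, on which every randomized algorithm falls short of $1-1/e$ by a constant. The constant is extremely small, and we do not compute it. The construction exploits an effect of hidden outcomes: an algorithm gains by piling unlikely matches onto a few influencers, which keeps the others available for later. We make it impossible to do this substantially better than by following a fixed random ranking, and then present arrivals for which such a ranking is harmful.

Sections 4 and 5 contain the analysis. In Section 6, we extend the result to bounded concave returns with a finite positive slope at zero.

### 1.1 RELATED WORKS

The closest result is due to Panigrahi and Zhang [2026], who show that online budgeted allocation with large bids has ratio strictly below $1-1/e$. Their offline solution fills a unit budget exactly with two bids of $1/2$. Two success probabilities of $1/2$ are worth only $3/4$, so their bound does not transfer to our objective. Like them, we place a gadget between phases built from the triangular instance of Karp et al. [1990]. Our gadget does not rely on exact packing, which is why it also handles smooth return functions. When arrivals are divisible, concave returns always admit a ratio of at least $1-1/e$ [Devanur and Jain, 2012].

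Liang et al. [2023] show that Perturbed-Ranking, the algorithm of Aggarwal et al. [2011], is not $(1-1/e)$-competitive for AdWords. In their example, a node with decreasing bids competes with a pool of unit nodes. We borrow this idea for our Phase 3. Their bound concerns one family of algorithms, and our main task is to make the idea work against all algorithms.

In online matching with stochastic rewards [Mehta and Panigrahi, 2012, Udwani, 2026], the algorithm may observe each outcome immediately. The upper bounds of Mehta and Panigrahi, including $1/2$ for non-adaptive algorithms, are measured against a budgeted-allocation relaxation that can exceed our optimum. Kapralov et al. [2013] rule out ratios above $1/2$ for online submodular welfare. Their result concerns a wider class of valuations and polynomial-time algorithms, and assumes $\mathrm{NP}\ne\mathrm{RP}$. Our bound needs no computational assumption.

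## 2 PROBLEM FORMULATION

In the model of Chen et al. [2022], a set of nodes with capacities $c_j$ is known in advance. Each arrival $i$ reveals success probabilities $p_{ij}$ and is irrevocably given to $s$ distinct nodes. The assignments succeed independently, and their outcomes are not revealed. Node $j$ earns the smaller of $c_j$ and its number of successes.

We only need the case $s=1$ and $c_j=1$. If node $j$ receives the set $I_j$ of arrivals, the objective is then

$$\sum_j\Big(1-\prod_{i\in I_j}(1-p_{ij})\Big).$$

The *load* of node $j$ is $\sum_{i\in I_j}p_{ij}$. By the union bound, the objective is at most

$$\mathrm{ALG}:=\sum_j\min\{1,\text{ final load of } j\}. \tag{1}$$

All our upper bounds are proved for this larger quantity.

**Example 1.** *There are two nodes. Two arrivals have probability $p\in(0,1)$ on both nodes. A third has probability 1 on both, and a fourth has probability 1 on one node chosen at random. An algorithm that splits the first two arrivals earns $3/2+p/2$ in expectation. If it gives both to one node and the third arrival to the other, it earns $3/2+p-p^2/2$, which is larger. Concentrating the load pays, although each node has diminishing returns.*

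**Measurement** Let $\mathrm{OPT}$ be the largest objective value of any assignment of an instance. The competitive ratio of an algorithm is the infimum, over instances, of its expected objective value divided by $\mathrm{OPT}$. An instance is fixed before the algorithm makes its random choices. We write $\Gamma=1-1/e$, and $[\cdot]$ denotes an indicator.

## 3 HARD INSTANCES

**Theorem 1.** *There are constants $\delta>0$ and $0<p'<p<1$ such that every randomized algorithm has competitive ratio at most $\Gamma-\delta$. This holds even if $s=1$, all capacities are 1, all probabilities lie in $\{0,p',p,1\}$, and the number of arrivals is known.*

**Parameters** We first choose a sufficiently large integer $\lambda$, and put

$$q=\lambda^6,\qquad d=q-1,\qquad K=\lambda^9,\qquad R=\lambda^{13},\qquad \nu=\lambda^{14},$$

$$\theta=\frac1{eq},\qquad u=\nu\theta=\frac{\lambda^8}{e},\qquad B=\frac Ku=e\lambda,\qquad A=u\theta=\frac{\lambda^2}{e^2},\qquad \epsilon=\frac{\ln\lambda}{\lambda}.$$

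Next we choose $p$, the reciprocal of an integer, sufficiently small given $\lambda$. We put

$$p'=(1-\theta/\Gamma)p,\qquad T=Rp,\qquad \rho=\Gamma p,\qquad L=\nu/p.$$

Finally, we choose an integer $N$ sufficiently large given $\lambda$ and $p$, and put $G=Nq^R$.

The notation $O(\cdot)$ hides absolute constants, and $o(1)$ refers to $N\to\infty$ with $\lambda$ and $p$ fixed. All estimates are uniform over algorithms.

**Nodes** There are $qG$ nodes called *hubs* and $n_0=\lceil e^{1-\rho}GL\rceil$ nodes called *leaves*. A leaf is *free* while its load is zero. All probabilities not specified below are zero, and every random choice uses fresh randomness.

**Triangles** A *triangle* on $h$ nodes starts with all of them active and has $h$ steps. In each step, one arrival has probability 1 on every active node. After it is assigned, a uniformly random active node is deactivated. We call that node the *partner* of the arrival.

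**Merges** An *$r$-cube* is a set of $q^r$ hubs labeled bijectively by $\mathbb Z_q^r$. Initially each hub is a 0-cube. A *merge* turns the current $(r-1)$-cubes into $r$-cubes as follows.

1. Partition the cubes uniformly at random into ordered $q$-tuples, with positions indexed by $\mathbb Z_q$. Each tuple becomes one new cube.
2. For each old cube, draw an independent uniform shift $\sigma\in\mathbb Z_q^{r-1}$. If the cube has position $a$ in its tuple, change each of its labels $z$ to $(z+\sigma,a)$.

A *line* of the merge consists of the $q$ hubs in a new cube that share their first $r-1$ coordinates. The lines of each merge partition the hubs into $G$ sets.

**The instance** The arrivals come in four phases.

1. Run a triangle on the leaves, and stop it when $GL$ leaves remain active.

2. Perform $R$ rounds. In each round, make a merge, and for each of its lines present one arrival with probability $p$ on every hub of the line.

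3. Make one more merge. The *color* of a hub is now the sum of its coordinates in $\mathbb Z_q$. Remove the hub of color 0 from each line of this merge, leaving $G$ *groups* of $d$ hubs. Partition the active leaves uniformly at random into $G$ *pools* of size $L$, and pair the pools with the groups.

   Draw a *scenario* $\omega\in\{0,1,2\}$ with probabilities proportional to $1$, $1/B$ and $1/(4B)$. For each pair, present a *first batch* of $K$ arrivals with probability 1 on the pool and $p$ on the group. After all first batches, unless $\omega=1$, present for each pair a *second batch* of $K$ arrivals with probability 1 on the pool and $p'$ on the group.

4. *Retire* $\omega K$ uniformly random leaves of each pool. Also retire all hubs of one color. This color is uniform among the nonzero colors if $\omega=0$, and is 0 otherwise. Run a triangle on the unretired leaves of each pool, and then one triangle on all $dG$ unretired hubs.

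If $\omega\neq0$, we append $2KG$ arrivals whose probabilities are all zero. The number of arrivals is then the same in every instance.

Informally, Phase 2 leaves each group with a random worth, determined by its heaviest hub. The rare scenarios 1 and 2 force the algorithm to spend part of each batch on the pool. In scenario 0, the offline solution gives both batches to a hub, and this precaution turns out to cost too much.

Define the reference value

$$\mathrm{REF}=n_0+dG+G\tau_\omega,\qquad \tau_\omega=T+[\omega=0]\,K(p+p')\le 2T.$$

Sections 4 and 5 prove the following proposition.

**Proposition 1.** *Every deterministic online algorithm satisfies $\mathbb E(\mathrm{ALG}-\Gamma\cdot\mathrm{REF})\le -GAp/10$.*

*Proof of Theorem 1.* A later merge translates all labels on an existing line by the same vector and appends the same coordinate to them. Hence every line of every merge contains exactly one hub of each color.

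Consider the following offline assignment.

- Each triangle arrival goes to its partner.
- Each arrival of Phase 2 goes to the retired hub on its line.
- If $\omega\ne0$, the $\omega K$ batch arrivals of a pair go to distinct retired leaves of its pool. If $\omega=0$, they all go to the retired hub of its group.

Every leaf and every unretired hub earns 1. Each retired hub has load $\tau_\omega$ and earns at least $1-e^{-\tau_\omega}\ge\tau_\omega-2T^2$. Thus $\mathrm{OPT}\ge\mathrm{REF}-2GT^2$.

For small $p$ we have $2T^2=2R^2p^2\le Ap/20$. Also, $\mathrm{OPT}$ is at most the number of nodes, which is at most $(3L+q)G$. By Proposition 1,

$$\mathbb E\,\mathrm{ALG}\le\Gamma\,\mathbb E\,\mathrm{OPT}-\frac{GAp}{20}\le(\Gamma-\delta)\,\mathbb E\,\mathrm{OPT},\qquad \delta:=\frac{Ap}{20(3L+q)}.$$

Averaging over random seeds gives the same inequality for a randomized algorithm [Yao, 1977]. By (1), its ratio is at most $\Gamma-\delta$ on some instance in the support. □

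## 4 LEAVES AND HUBS

Fix a deterministic algorithm. Call a node *useful* for an arrival if it has positive probability and is either a hub or a free leaf. We may assume that, in Phases 1–3, the algorithm chooses a useful node whenever one exists. Indeed, we can simulate the original algorithm and redirect those of its choices that are not useful in the new run. This decreases no term of (1).

We run all three scenarios with the same Phase 1, merges and pools. The decisions through the first batches are then the same in all scenarios. The decisions on the second batches are the same in scenarios 0 and 2. Let $\mathrm{LEAF}^\omega$ and $\mathrm{HUB}^\omega$ be the contributions of the leaves and the hubs to (1) in scenario $\omega$.

We begin with a form of the triangular bound of Karp et al. [1990] that has a small additive error. Let $\ell(x)=e^{-x}-1+x$. This function is convex, and $x^2/2-x^3/6\le\ell(x)\le x^2/2$ for $x\ge0$.

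**Lemma 1.** *Suppose that $xh$ nodes are marked before a triangle on $h$ nodes begins. In expectation, at least $h\ell(x)-x$ marked nodes receive no arrival of the triangle.*

*Proof.* Among the nodes active in step $t$, let $f_t$ be the fraction that are marked and have received none of the first $t$ arrivals. The expectation in question is $\sum_{t=1}^h\mathbb Ef_t$.

The assignment in step $i$ lowers this fraction by at most $1/(h-i+1)$, and a uniform deactivation preserves it in expectation. Hence

$$\mathbb Ef_t\ge\psi(t):=\max\{0,\ x+\ln(1-t/h)\},$$

where $\psi(h)=0$. Since $\psi$ is nonincreasing,

$$\sum_{t=1}^h\psi(t)\ge\int_0^h\psi(t)\,dt-\psi(0)=h\ell(x)-x.\qquad\square$$

### 4.1 THE LEAVES

For the analysis, choose one pool–group pair uniformly at random, independently of everything else. Let $k$ be the number of free leaves in its pool at the start of Phase 3. Let $k^\omega\le k$ be the number at the end of that phase in scenario $\omega$. In the next lemma and its proof, numerical superscripts are powers.

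**Lemma 2.** *We have $\mathbb Ek=\Gamma\nu+o(1)$ and $\mathbb E(k-\Gamma\nu)^2\le\nu$. In each scenario,*

$$\frac{\mathbb E\,\mathrm{LEAF}^\omega-\Gamma n_0}{Gp}\le\mathbb E\left(\frac{(\Gamma\nu)^2-(k^\omega)^2}{2\nu}-\frac{\omega Kk^\omega}{\nu}\right)+1.$$

*Proof.* Consider the fraction of active leaves that are free during Phase 1. As long as it is positive, an assignment made with $h$ leaves active lowers it by exactly $1/h$. The sum of $1/h$ over the phase is $1-\rho+o(1)$.

Each deactivation changes the fraction by an amount with conditional mean zero and absolute value at most $1/(GL)$. There are at most $2GL$ steps, so these changes form a martingale of variance at most $2/(GL)$. By Doob's inequality, its largest absolute value tends to zero in probability. Consequently, the fraction stays positive with probability $1-o(1)$, and its final value $f$ tends to $\rho$ in probability.

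Given $f$, the variable $k$ is hypergeometric. Its mean is $Lf$, its variance is at most $Lf$, and its third moment is at most $(Lf+1)^3$. Since $L$ is fixed and $L\rho=\Gamma\nu$, the first two claims follow. We also get $\mathbb Ek^3\le\nu^3$, and hence $\mathbb Ek^2\le\nu^2$.

Let $D^\omega$ be the number of leaves in the chosen pool that are still free at the end of the instance. Phase 1 has $n_0-GL$ arrivals, so

$$\mathbb E\,\mathrm{LEAF}^\omega\le n_0-GL+G\,\mathbb E(k-D^\omega).$$

Since $(1-\Gamma)n_0\le e^{-\rho}GL+1$, we obtain

$$\frac{\mathbb E\,\mathrm{LEAF}^\omega-\Gamma n_0}{G}\le L\ell(\rho)-\mathbb ED^\omega+o(1). \tag{2}$$

Condition on the history through Phase 3, and put $x=k^\omega/L=pk^\omega/\nu$. In expectation, $\omega Kx$ of the retired leaves are free. The free fraction among the other leaves has mean $x$. By Lemma 1 and Jensen's inequality, the conditional expectation of $D^\omega$ is at least

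$$\omega Kx+(L-\omega K)\ell(x)-x\ \ge\ \omega Kx+\frac{Lx^2}{2}-\Big(\frac{Lx^3}{6}+Kx^2+x\Big).$$

The last bracket has expectation at most $(\nu+K)p^2+\Gamma p+o(1)$. Together with the error in (2), this is at most $p$ when $p$ is small and $N$ is large. Substituting into (2) and using $L\ell(\rho)\le p(\Gamma\nu)^2/(2\nu)$ completes the proof. □

### 4.2 THE HUBS

The merges limit how well an algorithm can concentrate its load. The next lemma expresses this limit. It is a variant of the fact that selecting the best of $h$ independent samples produces relative entropy at most $\ln h-1+1/h$ (see Beirami et al. [2024]). We also need a second moment.

**Lemma 3.** *Suppose that, before a merge, every hub has load at most $S$ and the average hub load is at most $S/q$, where $S>0$. Let $M$ be the largest of these loads on a uniformly random line of the merge or, for the last merge, on a uniformly random group. Let $1/R\le\kappa\le1$. On an extended probability space, there are random variables $X>0$ and $Y\ge0$ such that*

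$$\ln(M/S+\kappa)=\ln X-Y,$$

$$\mathbb EX\le1+3\sqrt\kappa,\qquad 1-\frac1d-\kappa\le\mathbb EY\le1,\qquad \mathbb EY^2\le2.$$

*Proof.* Condition on the history before the merge, and on the common initial coordinates of the chosen line. Because the shifts are uniform, the hubs of the line, listed by their last coordinate, are distributed as $q$ independent uniform hubs conditioned on lying in different old cubes. There are at least $Nq$ old cubes, so this last event has probability at least $1-q/N$. For a group, the position of the removed hub is determined by the coordinates on which we have conditioned.

Let $h\in\{d,q\}$ be the size of the line or group. We can therefore couple its members with $h$ independent uniform hubs so that the two lists agree with probability at least $1-q/N$.

Write the loads of the independent hubs as $Q(U_1),\dots,Q(U_h)$. Here $Q$ is the nondecreasing quantile function of the loads, and the $U_i$ are independent and uniform on $[0,1]$. Define

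$$U=\max_iU_i,\qquad W=\max\{U^{h-1},\kappa\},\qquad Y=-\ln W,\qquad X=\frac{M/S+\kappa}{W}.$$

The required identity holds by definition. The variable $V=U^h$ is uniform on $[0,1]$, and

$$(1-1/h)\min\{-\ln V,\ -\ln\kappa\}\le Y\le-\ln V.$$

Since $-\ln V$ is exponential with mean 1, the minimum has mean $1-\kappa$. This gives all the bounds on $Y$.

The density of $U$ at $t$ is $ht^{h-1}$, so

$$\mathbb E\frac{Q(U)}{SW}\le\frac hS\int_0^1Q(t)\,dt\le1.$$

Moreover, $W\ge\max\{V,\kappa\}$, which gives

$$\mathbb E\frac\kappa W\le\kappa\Big(1+\ln\frac1\kappa\Big)\le2\sqrt\kappa.$$

When the coupling succeeds, $M=Q(U)$. In every case $X\le2/\kappa\le2R$. Thus a failed coupling contributes at most $2Rq/N$ to $\mathbb EX$, and this is at most $\sqrt\kappa$ for large $N$. □

We measure concentration by the convex function

$$\Phi(b)=\int_0^b\ln(t/T)\,dt=b\ln(b/T)-b,\qquad \Phi(0)=0.$$

Let $\hat b_j$ be the load of hub $j$ after Phase 2. Then $\hat b_j\le T$ and $\sum_j\hat b_j=GT$.

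**Lemma 4.** *We have $\mathbb E\sum_j\Phi(\hat b_j)\le GT\big(-2+O(\lambda^{-6})\big)$.*

*Proof.* Before round $r$, Lemma 3 applies with $S=rp$ and $\kappa=1/r$. Consider a line whose largest load is $M$. Its arrival increases the sum of the $\Phi$-values by at most

$$p\ln\frac{M+p}{T}=p\ln\frac rR+p\ln\Big(\frac MS+\kappa\Big).$$

For a uniformly random line, the last logarithm has expectation at most

$$\mathbb EX-1-\mathbb EY\le-1+\frac1d+\frac4{\sqrt r}.$$

Sum over the $G$ lines and the $R$ rounds, and use $\sum_{r=1}^R\ln(r/R)\le-R+1+\ln R$. The total is at most $GT(-2+1/d+O(R^{-1/2}))$, which proves the lemma. □

From now on, let $\kappa=2K/R=2\lambda^{-4}$. For the chosen pair, let $M$ be the largest $\hat b_j$ in its group, and put

$$Z=\ln(M/T+\kappa).$$

Since $0\le M\le T$, we have $|Z|=O(\ln\lambda)$. Let $p\,w_\omega$ be the total load that this group receives in Phase 3 of scenario $\omega$.

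**Lemma 5.** *In each scenario,*

$$\frac{\mathbb E\,\mathrm{HUB}^\omega-\Gamma G(d+T)}{Gp}\le\mathbb E\left(w_\omega\Big(\Gamma+\theta Z+\frac{[\omega=0]}{ed}\Big)\right)+O(\epsilon A).$$

*Proof.* Let $b_j\le2T\le1$ be the load of hub $j$ after Phase 3, and let $H$ be the set of the $G$ retired hubs. Condition on the history before the final triangle. Let $\mu(t)$ be the fraction of unretired hubs with $b_j>t$.

An unretired hub that receives nothing in the triangle falls short of 1 by $\int_0^1[b_j\le t]\,dt$. For each $t$, apply Lemma 1 with the hubs satisfying $b_j\le t$ marked. The unretired hubs then contribute, in expectation, at most

$$1+dG\int_0^1\big(1-\ell(1-\mu(t))\big)\,dt\ \le\ 1+\Gamma dG+\Gamma\sum_{j\notin H}b_j-\frac{dG}{2e}\int_0^1\mu(t)^2\,dt.$$

Here we used $1-\ell(1-\mu)=1+\mu-e^{\mu-1}\le\Gamma+\Gamma\mu-\mu^2/(2e)$.

Put $\zeta(t)=q^{-1}\ln(T/t)$. For $t\le T$, use $\mu^2/2\ge\zeta\mu-\zeta^2/2$. For $t>T$, use $\mu^2/2\ge0\ge\zeta\mu$. Since $\int_0^T\ln^2(T/t)\,dt=2T$, we obtain

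$$\frac{dG}{2}\int_0^1\mu(t)^2\,dt\ge-\frac1q\sum_{j\notin H}\Phi(b_j)-\frac{GT}{q}.$$

Each retired hub contributes $b_j$. Adding these contributions and removing the conditioning gives

$$\mathbb E\,\mathrm{HUB}^\omega\le1+\Gamma dG+\theta GT+\mathbb E\Big(\Gamma\sum_jb_j+\frac1e\sum_{j\in H}b_j+\theta\sum_{j\notin H}\Phi(b_j)\Big). \tag{3}$$

We estimate the three sums in turn. The first has expectation $GT+Gp\,\mathbb Ew_\omega$.

Given the history through Phase 2, the last shift makes the color of each hub uniform, so each hub is retired with probability $1/q$. Given the history through Phase 3, each member of a group is retired with probability $[\omega=0]/d$. Therefore

$$\mathbb E\sum_{j\in H}b_j=\frac{GT}q+[\omega=0]\frac{Gp}{d}\,\mathbb Ew_\omega\le\frac{2GT}q. \tag{4}$$

During Phase 3, no load in the chosen group exceeds $M+2Kp$, so $\Phi'\le Z$ at all these loads. Hence

$$\mathbb E\sum_j\Phi(b_j)\le\mathbb E\sum_j\Phi(\hat b_j)+Gp\,\mathbb E(w_\omega Z).$$

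To remove the retired hubs from this sum, use the tangent inequality $-\Phi(b)\le b\ln q+T/q$ together with (4). With Lemma 4, this gives

$$\mathbb E\sum_{j\notin H}\Phi(b_j)\le-2GT+Gp\,\mathbb E(w_\omega Z)+O(GT\lambda^{-6}\ln\lambda).$$

Substitute these estimates into (3), using the equality in (4). The terms $\theta GT$, $GT/(eq)$ and $-2\theta GT$ cancel. Since $\theta T=e\lambda^5Ap$, the remaining error is $1+O(\epsilon GAp)$. The constant 1 is absorbed when $N$ is large. □

## 5 COMBINING THE SCENARIOS

Lemmas 2 and 5 reduce the problem to how the algorithm divides each batch between the pool and the group. We now show that no division works for all three scenarios.

*Proof of Proposition 1.* For the chosen pair, let $u\alpha_1$ and $u\alpha_2$ be the numbers of first-batch and second-batch arrivals given to leaves. Then $0\le\alpha_1,\alpha_2\le B$. Put

$$\alpha=\alpha_1+\alpha_2,\qquad\beta_0=\frac{\Gamma\nu-k}{u},\qquad\beta_1=\beta_0+\alpha_1,\qquad\beta_2=\beta_0+\alpha.$$

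By Lemma 2,

$$\mathbb E\beta_0=o(1),\qquad\mathbb E\beta_0^2\le\nu/u^2=e^2/\lambda^2. \tag{5}$$

Every batch arrival goes to a useful node. Thus $k^\omega=\Gamma\nu-u\beta$, where $\beta=\beta_1$ in scenario 1 and $\beta=\beta_2$ otherwise. The expression inside the expectation in Lemma 2 equals

$$\Gamma u(\beta-\omega B)+A\big(\omega B\beta-\beta^2/2\big). \tag{6}$$

For the hubs, we have

$$w_1=u(B-\alpha_1),\qquad w_0=w_2=u(B-\alpha_1)+(1-\theta/\Gamma)\,u(B-\alpha_2).$$

In particular,

$$\Gamma w_0=\Gamma u(2B-\alpha)-A(B-\alpha_2),$$

and both $\theta w_0$ and $w_0/(ed)$ equal $A(2B-\alpha)+O(AB/q)$.

Lemmas 2 and 5 account for all of $\Gamma\cdot\mathrm{REF}$ except the batch term of scenario 0. Divided by $Gp$, that term is

$$\Gamma K(1+p'/p)=2\Gamma uB-AB.$$

Add the two lemmas, using (6), and subtract this term when $\omega=0$. In each scenario, the terms with coefficient $\Gamma u$ sum to $\Gamma u\beta_0$, whose mean is $o(1)$. Since $B(1+|Z|)/q=O(\epsilon)$, we obtain

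$$\frac{\mathbb E(\mathrm{ALG}-\Gamma\cdot\mathrm{REF}\mid\omega)}{GAp}\le\mathbb E\Delta_\omega+O(\epsilon), \tag{7}$$

where

$$\begin{aligned}
\Delta_0&=-\beta_2^2/2+\alpha_2+(2B-\alpha)(Z+1),\\
\Delta_1&=-\beta_1^2/2+B\beta_1+(B-\alpha_1)Z,\\
\Delta_2&=-\beta_2^2/2+2B\beta_2-(B-\alpha_2)+(2B-\alpha)Z.
\end{aligned}$$

We weight these as in Phase 3, and put $\Delta=\Delta_0+\Delta_1/B+\Delta_2/(4B)$. Dropping the squares in the two rare scenarios gives

$$\frac{\Delta_1}{B}\le\beta_1+Z+\frac{\alpha|Z|}{B},\qquad\frac{\Delta_2}{4B}\le\frac{\beta_2}2-\frac14+\frac Z2+\frac{\alpha(1+|Z|)}{4B}.$$

Note that $\alpha_2+\beta_1=\beta_2=\alpha+\beta_0$, and that $-\beta_2^2/2\le-\alpha^2/2+\alpha|\beta_0|$. Let

$$\xi=|\beta_0|+\frac{2(1+|Z|)}B.$$

By (5) and the bound on $|Z|$, we have $\mathbb E\xi^2=O(\epsilon^2)$. Collecting terms,

$$\Delta\le-\frac{\alpha^2}2+\Big(\frac32+\xi\Big)\alpha+(2B-\alpha)(Z+1)+\frac32Z-\frac14+\frac32\beta_0. \tag{8}$$

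Apply Lemma 3 to the last merge with $S=T$, and write $Z=\ln X-Y$. For $0<a\le1$, two uses of $\ln t\le t-1$ give

$$a\ln X=a\ln a+a\ln(X/a)\le a(a-1)+X-a=X-1+(1-a)^2.$$

The resulting inequality also holds at $a=0$. Taking $a=1-\alpha/(2B)$ yields

$$(2B-\alpha)\ln X\le2B(X-1)+\frac{\alpha^2}{2B}.$$

Substitute this into (8), and bound the term $\frac32Z$ using $Z\le X-1-Y$. We get

$$\Delta\le-\frac12\Big(1-\frac1B\Big)\alpha^2+\Big(Y+\frac12+\xi\Big)\alpha+\Big(2B+\frac32\Big)(X-Y)-\frac74+\frac32\beta_0.$$

Whatever value of $\alpha$ the algorithm chooses, the first two terms are together at most

$$\frac{(Y+1/2+\xi)^2}{2(1-1/B)}.$$

By Lemma 3, $\mathbb E(Y+1/2)^2\le2+1+1/4=13/4$. By the Cauchy–Schwarz inequality, the last display therefore has expectation at most $13/8+O(\epsilon)$. Lemma 3 also gives

$$\Big(2B+\frac32\Big)\mathbb E(X-Y)\le\Big(2B+\frac32\Big)\Big(3\sqrt\kappa+\frac1d+\kappa\Big)=O(1/\lambda).$$

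Consequently,

$$\mathbb E\Delta\le\frac{13}8-\frac74+O(\epsilon)=-\frac18+O(\epsilon).$$

The three scenario weights sum to $1+5/(4B)$. Averaging (7) over $\omega$ gives

$$\mathbb E(\mathrm{ALG}-\Gamma\cdot\mathrm{REF})\le GAp\Big(-\frac18+O(\epsilon)\Big),$$

which is at most $-GAp/10$ for sufficiently large $\lambda$. □

## 6 CONCAVE RETURNS

In online matching with a return function $F$, arrival $i$ reveals a nonnegative bid for each node, and a node earns $F$ of the sum of the bids it receives. Devanur and Jain [2012] achieve a ratio of at least $1-1/e$ when arrivals can be split among nodes. Our instances show that this guarantee is lost for a broad class of functions when each arrival must go to a single node.

**Theorem 2.** *Let $F:[0,\infty)\to[0,\infty)$ be nondecreasing, concave and bounded, with $F(0)=0$ and right derivative $0<F'(0)<\infty$. There is a constant $\delta_F>0$ such that, with indivisible arrivals and return function $F$ at every node, every randomized algorithm has competitive ratio at most $1-1/e-\delta_F$ against the best indivisible assignment.*

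*Proof.* Rescale the bids and the returns so that $F'(0)=\sup F=1$. Then $F(x)\le\min\{x,1\}$. Take the instances of Section 3, read $p$ and $p'$ as bids, and replace each probability 1 by a large bid $\Lambda$. The return of any assignment is at most the quantity (1) for the same assignment in the original instance. Hence Proposition 1 bounds the return of every algorithm.

The function $x-F(x)$ is nondecreasing. The offline assignment in the proof of Theorem 1 therefore earns at least

$$\mathrm{REF}-G\big(2T-F(2T)\big)-(3L+q)G\big(1-F(\Lambda)\big).$$

For fixed $\lambda$, we have $(2T-F(2T))/p\to0$ as $p\to0$. Choose $p$ so small that the first loss is at most $GAp/40$. Then choose $\Lambda$ so large that the second loss is also at most $GAp/40$. The rest of the proof of Theorem 1 applies unchanged. □

Theorem 2 covers strictly concave functions such as $1-e^{-x}$ and $x/(1+x)$. The special case $F(x)=\min\{x,1\}$ is due to Panigrahi and Zhang [2026], who obtain a far larger gap for it.

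## 7 CONCLUSION

The ratio $1-1/e$, which Chen et al. [2022] achieve with equal capacities and one nonzero success probability, is impossible with three nonzero probabilities, even for unit capacities and $s=1$. Together with their greedy algorithm, this places the optimal randomized ratio of failure-aware assignment in $[1/2,\ 1-1/e-\delta]$. Our proof establishes the separation but gives no useful numerical estimate of it. It also leaves open whether two nonzero probabilities suffice, and whether the separation persists for a fixed $s\ge2$ or a fixed common capacity $c\ge2$.
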